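# Estimating Unknown Bandwidths under Frequency-Selective Rayleigh Fading: A Lower Bound and a Matching Linear-Time Search

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rasteh and Rangan showed that a linear-time binary search consistently estimates the interval occupied by a signal in $N$ frequency bins when the channel is flat. They asked what happens under frequency-selective fading. We answer this question for stationary Rayleigh fading on $m$ independent antennas, assuming a known noise level, a bounded average signal-to-noise ratio (SNR), and a signal that occupies at least a fixed fraction of the bins. We determine every moment of the minimax intersection-over-union (IoU) error, up to constants that do not depend on the channel correlation. The lower bound holds even when the channel realization is known. It is attained by an $O(N)$ search that uses only power measurements and knows neither the SNR nor the channel statistics. For a fixed SNR and a fixed delay profile with finite moments and at least two paths, the optimal mean IoU error has order $N^{-3/5}$ with one antenna, $(\log N)/N$ with two, and $1/N$ with three or more. In this setting we also find the exact tradeoff between the exponents of resolution and error probability. By contrast, the single-antenna flat-channel likelihood estimator is inconsistent, even with exhaustive search.

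## I. Introduction

A receiver that shares spectrum with an uncoordinated transmitter must find out which frequencies that transmitter uses. It typically has no pilots and no channel estimate. Multipath makes this task harder, because an occupied band in a deep fade resembles an empty one.

Rasteh and Rangan [1] studied the problem for a signal with constant SNR on an unknown interval. They derived a generalized likelihood ratio test (GLRT) and an $O(N)$ binary search for the interval. Their main theorem states that the IoU of this search tends to one when the signal occupies a fixed fraction of the $N$ bins. They left frequency-selective fading to future work. A later extension to multiple signals [2] retains the flat-channel assumption.

This paper determines how far their guarantee can be extended. We keep the known noise level and the fixed-fraction regime, and we assume that the average SNR is bounded. The channel may be any stationary Rayleigh process, independent across antennas.

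We make the following contributions.

- *Lower bound:* We bound the probability of an error of each size in terms of a determinant of the channel covariance (Lemma 1). The bound applies to receivers that know the channel realization.

- *Square-root search:* We give an $O(N)$ search with no tuning parameters. To locate the left edge, it examines five dyadic intervals at each scale and keeps the leftmost one whose score reaches the square root of the largest score.

- *Minimax optimality:* Our main result (Theorem 3) shows that this search attains every moment of the minimax error up to a constant factor. The factor is uniform over all stationary Rayleigh channels. Knowing the channel therefore improves the minimax risk by at most a constant.

- *Rates and a diversity–resolution tradeoff:* For a fixed SNR and a fixed delay profile with finite moments, three antennas are necessary and sufficient for a mean IoU error of order $1/N$ (Corollary 4). For $0<r<1$, the optimal probability of an IoU error of at least $N^{-r}$ has order $N^{-d(r)}$, where $d$ is explicit and piecewise linear (Theorem 5).

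- *Comparison with the flat-channel GLRT:* With one antenna and any such profile having at least two paths, the exhaustive estimator of [1] is inconsistent. So is the binary search of [1] when the normalized left edge is not a dyadic rational (Proposition 6).

### Related Works

Energy detection in a known band has been analyzed under fading through its error probabilities [3], diversity order [4] and error exponents [5]. These works concern the presence of a signal. Band edges have been located with wavelets [6] and ratio statistics [7]. We know of no earlier minimax characterization of the edge error under frequency-selective fading.

In statistics, an abrupt change of fixed size can be located with normalized error of order $1/N$; see [8]. Gradual changes have slower rates, which depend on the smoothness of the onset [9]–[11]. In those results the onset is deterministic. Here the edge is almost surely abrupt, but rare fades make it look gradual, and these fades can dominate the risk. Logarithmic-step searches for change points also appear in [12].

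The form of our tradeoff is inspired by Zheng and Tse [13]. Determinants of the kind we use are standard in pairwise error bounds for fading channels [14]. Our lower bound averages binary tests in the manner of Ziv and Zakai [15], and our search uses the dyadic sums and coarse-to-fine structure of [1]. Its analysis rests on an approximate Prony recurrence for stationary sequences. Related ideas are used for growth bounds on exponential sums [16] and for nearly low-rank Toeplitz matrices [17]. We prove the version that we need.

## II. Problem Formulation

### A. Fading Model

There are $N=2^M$ frequency bins and $m\ge1$ receive antennas. A signal occupies an unknown integer interval $S=[a,b)\subseteq[0,N)$. The received vector and the power in bin $n$ are

$$
Y_n=\sqrt\gamma\,\mathbf 1\{n\in S\}H_nU_n+W_n,\qquad X_n=\|Y_n\|^2. \tag{1}
$$

The symbols $U_n\sim\mathcal{CN}(0,1)$, the noise vectors $W_n\sim\mathcal{CN}(0,I_m)$ and the channel $H=(H_n)_{n\in\mathbb Z}$ are mutually independent. The $m$ components of $H$ are independent copies of a stationary, circularly symmetric Gaussian sequence $(h_n)$ with $\mathbb E|h_n|^2=1$. Its correlation is arbitrary and may depend on $N$. We write $R_w$ for the covariance matrix of $(h_0,\dots,h_{w-1})$.

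Let $s_n=\gamma\|H_n\|^2\mathbf 1\{n\in S\}$. Given $H$, the powers are distributed as

$$
X_n=(1+s_n)E_{n,1}+E_{n,2}+\dots+E_{n,m}, \tag{2}
$$

where the $E_{n,l}$ are independent unit exponentials. The model of [1] is (2) with $m=1$ and $s_n$ constant on $S$.

Throughout, we fix $\rho\in(0,1/2]$ and $\gamma_{\max}<\infty$. We assume that $0<\gamma\le\gamma_{\max}$, that $N\ge2/\rho$, and that $S$ belongs to the class $\mathcal S$ of intervals with $|S|\ge\rho N$. A *scale* is a number in $\{1,2,4,\dots\}$. Sums over $w$ or $v$ run over scales.

### B. Error Metric

For an estimate $\widehat S\subseteq[0,N)$, let $\mathrm{err}=|\widehat S\triangle S|$ be the number of misclassified bins. Since $\mathrm{IoU}=|\widehat S\cap S|/|\widehat S\cup S|$,

$$
\frac{\mathrm{err}}{N}\le 1-\mathrm{IoU}\le\frac{\mathrm{err}}{\rho N}. \tag{3}
$$

Probabilities and expectations include the randomness of the channel. An estimator is *informed* if it may use all the $Y_n$, the realization $H$, its law, and $\gamma$.

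### C. Fixed Delay Profiles

An important special case is a fixed physical channel observed at increasing frequency resolution. Here $h_n=h(n/N)$, where $h$ is a circularly symmetric Gaussian process with

$$
\mathbb E\,h(f)\overline{h(f')}=\int e^{-2\pi \mathrm i\tau(f-f')}\,d\nu(\tau). \tag{4}
$$

The probability measure $\nu$ is the power delay profile. By the *fixed-profile setting* we mean that $\gamma$ and $\nu$ do not depend on $N$, and that $\nu$ has finite moments of all orders. The number of paths $L\in\{1,2,\dots,\infty\}$ is the number of points in the support of $\nu$. Flat Rayleigh fading has $L=1$, while the uniform and exponential profiles have $L=\infty$.

## III. Lower Bound

### A. Fade Determinant

Let $\mu_1(w)\ge\mu_2(w)\ge\cdots$ be the eigenvalues of $A_w=\gamma R_w/\sqrt w$, padded with zeros. Define

$$
\Delta(w)=\det(I+A_w),\qquad D(w)=\sum_j\frac{\mu_j(w)}{1+\mu_j(w)}. \tag{5}
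$$

The signal energy in $w$ occupied bins, relative to the size of the noise fluctuations, is measured by $z(w)=\gamma w^{-1/2}\sum_{n=0}^{w-1}\|H_n\|^2$. Its Laplace transform is

$$
\mathbb E\,e^{-z(w)/t}=\det(I+A_w/t)^{-m},\qquad t>0. \tag{6}
$$

Thus $\Delta(w)^{-m}$ measures the chance that a fade hides $w$ consecutive bins. The quantity $D(w)$ is the effective number of channel modes per antenna that must fade together.

### B. Probability of an Edge Error

**Lemma 1.** *Let $S=[a,N)$ with $a$ uniform on $\{0,\dots,N/2\}$. For every informed estimator and every scale $w\le N/2$,*

$$
\mathbb P(\mathrm{err}\ge w/4)\ge\tfrac18\,e^{-8m(m+1)D(w)^2}\,\Delta(w)^{-m}. \tag{7}
$$

*Proof:* See Appendix A.

The same prior serves all scales. This allows their contributions to be added when we bound a moment.

## IV. Square-Root Search

### A. Interval Estimation

For each dyadic interval $I_{w,j}=[jw,(j+1)w)\subseteq[0,N)$, define the score

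$$
Z_{w,j}=\frac1{\sqrt w}\sum_{n\in I_{w,j}}(X_n-m). \tag{8}
$$

**Algorithm 1: Square-root search for the left edge**

1. Set $i\leftarrow0$.
2. For $w=N/2,N/4,\dots,1$:
   - Set $\mathcal W\leftarrow\{j:|j-2i|\le2,\ 0\le j<N/w\}$.
   - Set $Z^*\leftarrow\max_{j\in\mathcal W}Z_{w,j}$.
   - Set $u\leftarrow\sqrt{Z^*}$ if $Z^*\ge1$, and $u\leftarrow Z^*$ otherwise.
   - Set $i\leftarrow\min\{j\in\mathcal W:Z_{w,j}\ge u\}$.
3. Return $\widehat a=i$.

Applying Algorithm 1 to the reversed data gives $N-\widehat b$. The estimate is $\widehat S=[\widehat a,\widehat b)$, which is empty if $\widehat a\ge\widehat b$.

The threshold has two jobs. It must exceed the scores of empty intervals, which are of order one. It must also accept an occupied interval whose score is a small, unknown fraction of $Z^*$. When $Z^*$ is large, $\sqrt{Z^*}$ does both.

### B. Error Probability

Let $\sigma_k(w)$ be the $k$th elementary symmetric function of the $\mu_j(w)$, with $\sigma_0=1$. Then $\Delta(w)=\sum_k\sigma_k(w)$. Define the truncation $\Delta_K(w)=\sum_{k\le K}\sigma_k(w)$.

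**Lemma 2.** *For each integer $K\ge1$ there is a constant $C=C(K,m,\rho,\gamma_{\max})$ such that the square-root search satisfies*

$$
\mathbb P(\mathrm{err}\ge6w)\le C\,\Delta_K(w)^{-m} \tag{9}
$$

*for every $S\in\mathcal S$ and every scale $w\le\rho N/2$.*

*Proof:* See Appendix B.

### C. Complexity

The dyadic sums take $N-1$ additions. The two edge searches then evaluate at most $10\log_2N$ scores in total. The complexity is therefore $O(N)$, with an $O(\log N)$ refinement stage, as in [1].

## V. Minimax Optimality of the Search

### A. Arbitrary Stationary Channels

For $p>0$, define

$$
\Lambda_p=\sum_{w\le N/2}w^p\det\!\left(I+\frac{\gamma}{\sqrt w}R_w\right)^{-m}. \tag{10}
$$

Let $\mathcal R_p$ be the value of $\max_{S\in\mathcal S}\mathbb E[\mathrm{err}^p]$ for the square-root search. Let $\mathcal R_p^*$ be the infimum of the same quantity over informed estimators.

**Theorem 3.** *Under the assumptions of Section II-A, for every $p>0$,*

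$$
c\,\Lambda_p\le\mathcal R_p^*\le\mathcal R_p\le C\,\Lambda_p, \tag{11}
$$

*where $c,C>0$ depend only on $p,m,\rho$ and $\gamma_{\max}$.*

*Proof:* See Appendix C.

By (3), the optimal $p$th moment of the IoU error has order $\Lambda_p/N^p$. The channel need not be smooth, and its delay spread and number of paths may grow with $N$.

### B. Rates for a Fixed Delay Profile

In this subsection $N\to\infty$. The constants implied by $\asymp$ may depend on all the fixed parameters.

**Corollary 4.** *In the fixed-profile setting, the minimax value of $\mathbb E[1-\mathrm{IoU}]$ over $\mathcal S$ for informed estimators has the following order. The square-root search attains each entry.*

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Flat fading, $L=1$ | $N^{-1/2}$ | $(\log N)/N$ | $1/N$ |
| Selective fading, $L\ge2$ | $N^{-3/5}$ | $(\log N)/N$ | $1/N$ |

*Proof:* See Appendix D.

The exponent $3/5$ has a simple interpretation. With probability about $N^{-2/5}$, the channel amplitude at an edge is below $N^{-1/5}$. It then stays at that level for about $N^{4/5}$ bins, whose total signal energy is comparable to their noise fluctuation. This event contributes $N^{-2/5}\cdot N^{-1/5}$ to the mean IoU error.

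Paths beyond the second do not change the order of the mean, but they do make large errors rarer.

**Theorem 5 (Diversity–resolution tradeoff).** *In the fixed-profile setting, for each $r\in(0,1)$,*

$$
\inf_{\widehat S}\max_{S\in\mathcal S}\mathbb P(1-\mathrm{IoU}\ge N^{-r})\asymp N^{-d(r)},\qquad
d(r)=\frac m2\sum_{j=0}^{L-1}\bigl(1-(4j+1)r\bigr)_+ . \tag{12}
$$

*The infimum is over informed estimators. The square-root search attains this order for every $r\in(0,1)$.*

*Proof:* See Appendix D.

The curve $d$ linearly interpolates the points

$$
\left(\frac1{4k+1},\ \frac{m\,k(k+1)}{4k+1}\right),\qquad 0\le k<L,
$$

together with $(0,mL/2)$ when $L$ is finite.

## VI. Comparison with the Flat-Channel GLRT

For $m=1$, the estimators of [1] use the objective

$$
J(S)=|S|\bigl(\overline X_S^+-1-\log\overline X_S^+\bigr),\qquad \overline X_S^+=\max\Bigl\{1,\frac1{|S|}\sum_{n\in S}X_n\Bigr\}.
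$$

The exhaustive estimator maximizes $J$ over all intervals. The binary search [1, Algorithm 3] starts from $[0,N)$. In iteration $t=1,\dots,M$, it moves the left endpoint and then the right endpoint by $0$ or $\pm N2^{-t}$, each time maximizing $J$.

**Proposition 6.** *Consider the fixed-profile setting with $m=1$ and $L\ge2$. Let $S=[\lfloor\alpha_0N\rfloor,\lfloor\beta_0N\rfloor)$ with $0<\alpha_0<\beta_0<1$. The exhaustive estimator satisfies*

$$
\liminf_{N\to\infty}\mathbb E[1-\mathrm{IoU}]>0 .
$$

*If $\alpha_0$ is not a dyadic rational, the same holds for the binary search.*

*Proof:* See Appendix E.

The cause is that $J$ increases when a sufficiently weak part of the signal is removed from the interval. More bins do not remove this bias.

## VII. Conclusion

For stationary Rayleigh fading with known noise level, bounded SNR and a signal occupying at least a fixed fraction of the band, the sum (10) determines the minimax interval error up to constants. A search with the same complexity as that of [1] attains it without channel knowledge. We have not optimized the constants or evaluated the search at small $N$. Vanishing fractional bandwidths, unbounded SNR and time–frequency boxes are not covered.

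## Appendix A: Proof of Lemma 1

We use the Bretagnolle–Huber inequality [18, Ch. 2]: for probability measures $P,Q$ and any event $A$,

$$
P(A^c)+Q(A)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.
$$

Put $x=\lceil w/2\rceil\le N/4$, and let $p_a$ be the probability that $\mathrm{err}\ge x/2$ when $S=[a,N)$. No set is at distance less than $x/2$ from both $[a,N)$ and $[a+x,N)$. Given $H$, these two hypotheses differ in $x$ bins. A bin with SNR $s$ contributes $s-\log(1+s)\le s^2/2$ to their divergence. By stationarity,

$$
p_a+p_{a+x}\ge\tfrac12\mathbb Ee^{-F},\qquad F=\frac{\gamma^2}2\sum_{n\in B}\|H_n\|^4,
$$

where $B$ is any set of $x$ consecutive integers. Summing over $0\le a\le N/2-x$ gives

$$
\mathbb P(\mathrm{err}\ge w/4)\ge\tfrac18\mathbb Ee^{-F}. \tag{13}
$$

Take $B=[w/4,3w/4)$ if $w\ge4$, and $B=\{0\}$ otherwise.

By (6), $d\widetilde{\mathbb P}=\Delta(w)^me^{-z(w)}d\mathbb P$ is a probability measure. Since $z(w)\ge0$, Jensen's inequality gives

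$$
\mathbb Ee^{-F}\ge\Delta(w)^{-m}\,\widetilde{\mathbb E}e^{-F}\ge\Delta(w)^{-m}e^{-\widetilde{\mathbb E}F}. \tag{14}
$$

Under $\widetilde{\mathbb P}$ the antennas remain independent and Gaussian. Each has covariance $\widetilde R=R_w(I+R_w/N_0)^{-1}$ on $[0,w)$, where $N_0=\sqrt w/\gamma$. This matrix has trace $N_0D(w)$. It is also the minimum mean-square error matrix for estimating $(h_0,\dots,h_{w-1})$ in white Gaussian noise of variance $N_0$. We claim that

$$
\widetilde R_{nn}\le\frac{4N_0D(w)}w=\frac{4D(w)}{\gamma\sqrt w},\qquad n\in B. \tag{15}
$$

For $w\le2$ this follows from the trace.

For $w\ge4$, each of the $w/4$ windows of length $w/4$ containing $n$ lies in $[0,w)$. Estimating $h_n$ from one such window gives an error of at least $\widetilde R_{nn}$. By stationarity, these $w/4$ errors sum to $\operatorname{tr}[R_{w/4}(I+R_{w/4}/N_0)^{-1}]$. By eigenvalue interlacing, this trace is at most $N_0D(w)$. This proves (15).

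Finally, $\widetilde{\mathbb E}\|H_n\|^4=m(m+1)\widetilde R_{nn}^2$ and $|B|\le w$. Hence $\widetilde{\mathbb E}F\le8m(m+1)D(w)^2$, and (13)–(14) give (7). ∎

## Appendix B: Proof of Lemma 2

In this appendix, constants depend only on $K,m,\rho,\gamma_{\max}$ unless stated otherwise. Define the eigenvalue tail $T_k(w)=\sum_{j>k}\mu_j(w)$. We omit the argument $w$ when it is fixed.

### A. Properties of the Determinant

**Lemma 7.** *For all integers $k\ge0$ and all $t\ge1$:*

*(a) $\sigma_k(2w)\ge2^{k/2}\sigma_k(w)$;*

*(b) $(k+1)\sigma_{k+1}\ge\sigma_kT_k$ and $T_k\ge D-k$;*

*(c) $\mathbb P(z(w)\le t)\le e\,t^{Km}\Delta_K(w)^{-m}$.*

*Proof:* (a) Regard the $h_n$ as unit vectors in $L^2$. For an interval $I$, the operator $P_I=|I|^{-1}\sum_{n\in I}\langle\cdot,h_n\rangle h_n$ has the same nonzero eigenvalues as $R_{|I|}/|I|$. The operator $P_{[0,2w)}$ is the average of $P_{[0,w)}$ and $P_{[w,2w)}$, which have equal spectra.

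The sum of the $j$ largest eigenvalues is a convex function, and all three traces equal one. Thus the spectrum of $R_w/w$ majorizes that of $R_{2w}/(2w)$. Elementary symmetric functions are Schur-concave on nonnegative vectors [19, Ch. 3]. Since $A_w=\gamma\sqrt w\,(R_w/w)$, part (a) follows.

(b) We have

$$
(k+1)\sigma_{k+1}=\sum_{|B|=k}\Bigl(\prod_{j\in B}\mu_j\Bigr)\sum_{j\notin B}\mu_j\ge\sigma_kT_k .
$$

For the second inequality, bound the first $k$ terms of $D$ by $1$ and the others by $\mu_j$.

(c) Apply Markov's inequality to (6), using $\det(I+A_w/t)=\sum_k\sigma_kt^{-k}\ge t^{-K}\Delta_K$. ∎

Splitting the range of $z(w)$ at $t=1,2,4,\dots$ and using (c), we obtain, for each fixed $c>0$,

$$
\mathbb Ee^{-c\sqrt{z(w)}}\le C\Delta_K(w)^{-m}, \tag{16}
$$

where $C$ also depends on $c$.

### B. Energy in Neighboring Intervals

The search can miss an occupied interval if a neighbor is much stronger. To control this event, define

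$$
z^+(w)=\frac\gamma{\sqrt w}\sum_{-4w\le n<4w}\|H_n\|^2 .
$$

**Lemma 8.** *Let $q\ge1$ be an integer and let $w\ge q+1$. There is a nonnegative Hermitian form $V$ in finitely many channel coefficients such that*

$$
z^+(w)\le C_q\bigl(z(w)+V\bigr),\qquad \mathbb EV\le mT_q(w),
$$

*where $C_q$ depends only on $q$.*

*Proof:* We first find an approximate recurrence. Let $\mathcal F\subset L^2$ be spanned by the first $q$ principal components of $(h_0,\dots,h_{w-1})$. Then

$$
\sum_{n=0}^{w-1}\operatorname{dist}(h_n,\mathcal F)^2=\sqrt w\,T_q/\gamma .
$$

Put $g=\lfloor w/(q+1)\rfloor\ge w/(2q+2)$. The progressions $\{n,n+g,\dots,n+qg\}$ with $0\le n<g$ are disjoint subsets of $[0,w)$. On one of them, the squared distances sum to at most

$$
\varepsilon=\frac{(2q+2)T_q}{\gamma\sqrt w}.
$$

The $q+1$ corresponding projections onto $\mathcal F$ are linearly dependent. By Cauchy–Schwarz, some unit vector $(c_0,\dots,c_q)$ therefore satisfies $\mathbb E|\sum_kc_kh_{n+kg}|^2\le\varepsilon$. Write $P(y)=\sum_kc_ky^k$, and let $\chi$ be the spectral measure of $(h_n)$ on the unit circle. The last inequality reads

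$$
\int|P(\zeta^g)|^2\,d\chi(\zeta)\le\varepsilon. \tag{17}
$$

Next we modify the recurrence so that it can be run in both directions. Factor $P(y)=c_{q'}\prod_{l=1}^{q'}(y-r_l\omega_l)$, where $q'\le q$, $r_l\ge0$ and $|\omega_l|=1$. Let

$$
Q(y)=\prod_{l=1}^{q'}(y-\omega_l)=\sum_{k=0}^{q'}\tilde c_ky^k .
$$

For $|y|=1$, the bound $|y-\omega_l|\le2$ gives

$$
|y-r_l\omega_l|^2=(1-r_l)^2+r_l|y-\omega_l|^2\ge\Bigl(\frac{1+r_l}2\Bigr)^2|y-\omega_l|^2 .
$$

Also $|c_{q'}|\prod_l(1+r_l)\ge\sum_k|c_k|\ge1$. Hence $|Q|\le2^q|P|$ on the unit circle. By (17), the vectors $\xi_n=\sum_k\tilde c_kH_{n+kg}$ satisfy

$$
\mathbb E\|\xi_n\|^2\le4^qm\varepsilon\quad\text{for every } n\in\mathbb Z. \tag{18}
$$

Finally we extrapolate. Since $|\tilde c_0|=|\tilde c_{q'}|=1$ and $|\tilde c_k|\le2^q$,

$$
\|H_n\|\le\|\xi_{n-q'g}\|+2^q\sum_{k=1}^{q'}\|H_{n-kg}\|,\qquad
\|H_n\|\le\|\xi_n\|+2^q\sum_{k=1}^{q'}\|H_{n+kg}\| .
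$$

Let $\mathcal E_j=\sum_{-jg\le n<w+jg}\|H_n\|^2$ and $\Xi=\sum_{-5w\le n<6w}\|\xi_n\|^2$. Use the first inequality for $n\ge w$ and the second for $n<0$. This gives

$$
\mathcal E_{j+1}\le C_q(\mathcal E_j+\Xi),\qquad 0\le j<\lceil4w/g\rceil .
$$

There are at most $8(q+1)$ such steps. After enlarging $C_q$, we obtain $z^+\le C_q(z+\gamma\Xi/\sqrt w)$. By (18), the mean of $\gamma\Xi/\sqrt w$ is at most $11\cdot4^q(2q+2)\,mT_q$. Dividing this form by $11\cdot4^q(2q+2)$ gives $V$. ∎

A large tail $T_q$ weakens Lemma 8, but it also makes a fade less likely. The next lemma shows that the two effects cancel.

**Lemma 9.** *For every scale $w$,*

$$
\mathbb P\bigl(z(w)^2<32z^+(w)\bigr)\le C\Delta_K(w)^{-m}.
$$

*Proof:* Put $q=2K+1$. Since $\operatorname{tr}A_w=\gamma\sqrt w$,

$$
\Delta_K(w)\le\sum_{k\le K}(\gamma\sqrt w)^k\le Cw^{K/2}. \tag{19}
$$

The claim is therefore trivial for $w\le q$.

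For $w>q$, apply Lemma 8 and write $T=T_q$. The event implies that $z\le C_1$ or $z^2<C_1V$, for a constant $C_1\ge1$. Lemma 7(c) handles the first alternative. If $T=0$, then $V=0$ almost surely and we are done. Otherwise it suffices to bound

$$
\sum_{t=2,4,8,\dots}\mathbb P\bigl(z\le t,\ V>t^2/(4C_1)\bigr). \tag{20}
$$

Let $\mathbb P_t$ have density proportional to $e^{-z/t}$. By (6), the term indexed by $t$ is at most

$$
e\,\det(I+A_w/t)^{-m}\,\mathbb P_t\bigl(V>t^2/(4C_1)\bigr).
$$

Under $\mathbb P_t$, the channel coefficients are circularly symmetric Gaussian, with covariance no larger than before in the semidefinite order. Thus $V$ is distributed as $\sum_lb_lE_l$, with independent unit exponentials $E_l$, weights $b_l\ge0$ and $\sum_lb_l\le mT$. It follows that $\mathbb E_te^{V/(2mT)}\le2$, and hence

$$
\mathbb P_t\bigl(V>t^2/(4C_1)\bigr)\le2e^{-t^2/(8C_1mT)}\le C\,(T/t^2)^{(K+1)m}.
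$$

Choose $k\le K$ with $\sigma_k\ge\Delta_K/(K+1)$. Applying Lemma 7(b) a total of $K+1$ times gives

$$
\det(I+A_w/t)\ge\sigma_{k+K+1}\,t^{-(2K+1)}\ge\frac{\Delta_K\,T^{K+1}}{(K+1)\,q!\;t^{2K+1}} .
$$

The powers of $T$ cancel, so each term of (20) is at most $C\Delta_K^{-m}t^{-m}$. Summing over $t$ proves the lemma. ∎

### C. Proof of Lemma 2

Let $i_w$ be the index selected at scale $w$, with $i_N=0$. Call this scale *correct* if $i_w-\lfloor a/w\rfloor\in\{0,1\}$. Scale $N$ is correct. Let $F_w$ be the event that scale $2w$ is correct and scale $w$ is not. Let $w_0$ be the largest scale not exceeding $\rho N/2$. We first show that

$$
\mathbb P(F_w)\le C\Delta_K(\min\{w,w_0\})^{-m}. \tag{21}
$$

*The window.* Put $k=\lfloor a/w\rfloor$. If scale $2w$ is correct, then $k-1\le2i_{2w}\le k+2$. Hence $\mathcal W$ contains $k$, contains $k+1$ whenever $k+1<N/w$, and lies in $\{k-3,\dots,k+4\}$. Below, $j$ ranges over the valid indices in this deterministic set of eight. Define

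$$
z_j=\frac1{\sqrt w}\sum_{n\in I_{w,j}}s_n,\qquad z^*=\max_jz_j,\qquad \eta=\max_j\bigl(|Z_{w,j}-z_j|-z_j/2\bigr)_+ .
$$

*The noise.* Let $\Omega$ be the event that $s_n\le\sqrt w$ throughout these intervals. Since $\mathbb Ee^{\|H_n\|^2/2}=2^m$, a union bound and (19) give

$$
\mathbb P(\Omega^c)\le8w\,2^me^{-\sqrt w/(2\gamma_{\max})}\le C\Delta_K(w)^{-m}. \tag{22}
$$

Fix a channel in $\Omega$. By (2), $Z_{w,j}-z_j=\sum_lb_l(E_l-1)$, where $0\le b_l\le2$ and $\sum_lb_l^2\le m+3z_j$. For $|y|\le1/2$ we have $\mathbb Ee^{y(E_l-1)}\le e^{y^2}$. Therefore

$$
\mathbb E\bigl[e^{\pm(Z_{w,j}-z_j)/6}\mid H\bigr]\le e^{m/36+z_j/12}.
$$

Markov's inequality and a union bound yield

$$
\mathbb P(\eta>t\mid H)\le16e^{m/36}e^{-t/6},\qquad t\ge0. \tag{23}
$$

*A sufficient condition.* If $I_{w,k+1}\subseteq S$ (Case 1), set $j_0=k+1$. Otherwise (Case 2), $S\subseteq I_{w,k}\cup I_{w,k+1}$, and we choose a valid index $j_0\in\{k,k+1\}$ with $z_{j_0}=z^*$. Write $z=z_{j_0}$. Suppose that scale $2w$ is correct and that

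$$
z\ge32,\qquad z^2\ge32z^*,\qquad \eta\le\sqrt z/4 .
$$

Then $z/4\le Z_{w,j_0}\le Z^*\le2z^*$, so the threshold satisfies

$$
\eta<\sqrt z/2\le u\le\sqrt{2z^*}\le z/4\le Z_{w,j_0}.
$$

Every $j<k$ has $z_j=0$, hence $Z_{w,j}\le\eta<u$. Thus $k\le i_w\le j_0$, and scale $w$ is correct. Together with (23), this gives

$$
\mathbb P(F_w)\le\mathbb P(\Omega^c)+C\,\mathbb Ee^{-\sqrt z/24}+\mathbb P(z\ge32,\ z^2<32z^*), \tag{24}
$$

where the second term also absorbs $\mathbb P(z<32)$.

*Case 1.* Translate $I_{w,k+1}$ to $[0,w)$. By stationarity we may take $z=z(w)$ and $z^*\le z^+(w)$. Equations (16) and (22) and Lemma 9 bound (24) by $C\Delta_K(w)^{-m}$.

*Case 2.* The last term of (24) vanishes because $z=z^*$. Since $|S|<2w$, we have $w>w_0$. Since $|S|\ge2w_0$, the signal contains a dyadic interval of length $w_0$, which lies in $I_{w,k}$ or $I_{w,k+1}$. Hence $z$ is at least $\sqrt{w_0/w}\ge\sqrt\rho/2$ times a copy of $z(w_0)$. Now apply (16) at scale $w_0$, together with (22).

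By Lemma 7(a), $\Delta_K$ is nondecreasing over scales. Thus both cases give (21).

*Summing over scales.* The step at scale $v$ moves the left endpoint of the selected interval by at most $2v$. If scale $w$ is correct, it follows that $|\widehat a-a|\le w+\sum_{v<w}2v<3w$. At most $\log_2(4/\rho)$ scales lie in $(w_0,N]$. For $w\le w_0$, (21) therefore gives

$$
\mathbb P(|\widehat a-a|\ge3w)\le\sum_{w\le v\le N/2}\mathbb P(F_v)\le C\sum_{w\le v\le w_0}\Delta_K(v)^{-m}.
$$

If $\Delta_K(w)<2$, then (9) is trivial. Otherwise Lemma 7(a) gives

$$
\Delta_K(v)\ge\sqrt{v/w}\,\bigl(\Delta_K(w)-1\bigr)\ge\tfrac12\sqrt{v/w}\,\Delta_K(w),
$$

so the sum is at most $C\Delta_K(w)^{-m}$.

Reversing the bins preserves the eigenvalues of $R_w$, so the same bound holds for $\widehat b$. Finally, $\mathrm{err}\le|\widehat a-a|+|\widehat b-b|$, including when $\widehat S$ is empty. ∎

## Appendix C: Proof of Theorem 3

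Put $k_0=\lceil2p+4\rceil$, $K=8k_0$ and $f(w)=w^p\Delta_K(w)^{-m}$. Call a scale *poor* if $D(w)\le K/2$, and *rich* otherwise. Let $\Lambda'$ be the part of the sum (10) over poor scales. We show that these scales dominate.

Differentiating $\sum_k\sigma_ky^k=\prod_j(1+y\mu_j)$ at $y=1$ shows that the distribution $(\sigma_k/\Delta)_k$ has mean $D$. By Markov's inequality, $\Delta_K\ge\Delta/2$ at every poor scale.

At a rich scale, $T_k\ge D-k\ge k+1$ for $k<2k_0$. Lemma 7(b) gives $\sigma_0\le\sigma_1\le\dots\le\sigma_{2k_0}$. At least half of $\Delta_K$ therefore comes from indices $k\ge k_0$. By Lemma 7(a),

$$
\Delta_K(2w)\ge2^{k_0/2-1}\Delta_K(w)\ge2^{p+1}\Delta_K(w).
$$

Thus $f(2w)\le f(w)/2$ when $w$ is rich. At every scale, $f(2w)\le2^pf(w)$.

Scale $1$ is poor, so each maximal run of rich scales follows a poor scale $w$. The sum of $f$ over that run is at most $2^{p+1}f(w)$. Consequently,

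$$
\Lambda'\le\Lambda_p\le\sum_{w\le N/2}f(w)\le C\Lambda'. \tag{25}
$$

For the lower bound, note that $\mathrm{err}^p\ge c\sum_ww^p\,\mathbf 1\{\mathrm{err}\ge w/4\}$. Average this inequality under the prior of Lemma 1, which is supported on $\mathcal S$. Applying (7) at the poor scales gives $\mathcal R_p^*\ge c\Lambda'$.

For the upper bound, recall that $\mathrm{err}\le N<4w_0/\rho$. Lemma 2 gives

$$
\mathbb E[\mathrm{err}^p]\le C\Bigl(1+\sum_{w\le w_0}w^p\,\mathbb P(\mathrm{err}\ge6w)\Bigr)\le C\sum_{w\le N/2}f(w),
$$

where we used $f(1)\ge(1+\gamma_{\max})^{-m}$. Combining both bounds with (25) proves (11). ∎

## Appendix D: Proofs of Corollary 4 and Theorem 5

Write $\delta=w/N$ and $\theta=\gamma\sqrt w$. Constants may now depend on all the fixed parameters.

### A. Eigenvalue Estimates

**Lemma 10.** *Fix an integer $k\ge0$. In the fixed-profile setting, for large $N$ and all scales $w\le N$:*

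*(a) $T_k(w)\le C\theta\delta^{2k}$, and $T_k(w)=0$ if $k\ge L$;*

*(b) $\sigma_k(w)\ge c\,\theta^k\delta^{k(k-1)}$ if $1\le k\le\min\{L,w\}$.*

*Proof:* The matrix $R_w$ is the Gram matrix of the functions $e^{-2\pi\mathrm i\tau n/N}$, $0\le n<w$, in the $L$-dimensional space $L^2(\nu)$. By Taylor's theorem, each function is within $C\delta^k$ of the polynomials in $\tau$ of degree less than $k$. The eigenvalues of $R_w$ after the $k$th therefore sum to at most $Cw\delta^{2k}$. This proves (a).

For (b), expand $\sigma_k$ in principal minors and write each minor as a Gram integral. With $y_l=n_l/w$,

$$
\frac{\sigma_k}{\theta^k}=\frac1{k!\,w^k}\sum_{0\le n_1<\dots<n_k<w}\int\Bigl|\det\bigl(e^{-2\pi\mathrm i\delta y_l\tau_j}\bigr)_{l,j}\Bigr|^2d\nu^{\otimes k}(\tau).
$$

Let $\mathcal V(y)=\prod_{l<j}(y_j-y_l)$ and $\kappa=k(k-1)/2$. The exponential series and the Cauchy–Binet formula give

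$$
\det\bigl(e^{-2\pi\mathrm i\delta y_l\tau_j}\bigr)=\frac{(-2\pi\mathrm i\delta)^\kappa}{\prod_{j<k}j!}\,\mathcal V(y)\mathcal V(\tau)+O(\delta^{\kappa+1}),
$$

uniformly for $y\in[0,1]^k$ and bounded $\tau$.

Since $k\le L$, there is a bounded box on which $\int\mathcal V(\tau)^2d\nu^{\otimes k}>0$. Restrict the integral to this box. The sum $w^{-k}\sum\mathcal V(y)^2$ is positive for each $w\ge k$ and has a positive limit, so it is bounded away from zero. Hence

$$
\sigma_k/\theta^k\ge\delta^{2\kappa}(c-C\delta).
$$

This proves (b) for $\delta\le\delta_0$, where $\delta_0$ is a small fixed power of two. By Lemma 7(a), $\sigma_k/\theta^k$ is nondecreasing over scales, which covers $\delta>\delta_0$. ∎

### B. Proof of Corollary 4

By Theorem 3 and (3), it suffices to estimate $\Lambda_1$. We always have

$$
1+\theta\le\Delta(w)\le(1+\theta)e^{T_1(w)}.
$$

By Lemma 10(a), $T_1\le Cw^{5/2}/N^2$. Thus $\Delta(w)\asymp\sqrt w$ for $w\le N^{4/5}$, and $\Delta(w)\ge c\sqrt w$ at all scales.

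For $m\ge3$, it follows that $\Lambda_1\asymp1$. For $m=2$, every term is bounded above and the terms with $w\le N^{4/5}$ are bounded below, so $\Lambda_1\asymp\log N$.

For $m=L=1$, we have $\Delta=1+\theta$, so $\Lambda_1\asymp\sqrt N$. For $m=1$ and $L\ge2$, Lemma 10(b) with $k=2$ gives

$$
w/\Delta(w)\le C\min\{\sqrt w,\ N^2/w^2\}.
$$

These bounds sum to $O(N^{2/5})$. The largest scale not exceeding $N^{4/5}$ contributes at least $cN^{2/5}$. Dividing each estimate of $\Lambda_1$ by $N$ gives the table. ∎

### C. Proof of Theorem 5

Let $w\asymp N^{1-r}$ be a scale. Then

$$
\theta\delta^{2j}\asymp N^{(1-(4j+1)r)/2}.
$$

Let $k$ be the number of integers $0\le j<L$ with $(4j+1)r<1$. Then $1\le k<\infty$, and either $k=L$ or $\theta\delta^{2k}\le C$. By Lemma 10(a), $T_k\le C$, and so $D\le k+T_k\le C$. Since $\mu_{j+1}\le T_j$, Lemma 10 gives

$$
cN^{d(r)/m}\le\sigma_k\le\Delta_k\le\Delta\le e^{T_k}\prod_{j<k}(1+T_j)\le CN^{d(r)/m}.
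$$

For the lower bound, use Lemma 1 with $4N^{1-r}\le w<8N^{1-r}$. For the upper bound, use Lemma 2 with $K=k$ and $\rho N^{1-r}/12<w\le\rho N^{1-r}/6$. In each case, (3) converts the bound on $\mathrm{err}$ into the required bound on the IoU. ∎

## Appendix E: Proof of Proposition 6

Since $\mathbb E|h(f)-h(f')|^2\le C|f-f'|^2$, the process $h$ has a continuous version. We use the same realization for all $N$. Put $s(f)=\gamma|h(f)|^2$, let $\bar s$ be its average over $[\alpha,\beta]$, and define

$$
G(\alpha,\beta)=(\beta-\alpha)\bigl(\bar s-\log(1+\bar s)\bigr).
$$

Differentiation gives

$$
\frac{\partial G}{\partial\alpha}=\log(1+\bar s)-\bigl(1+s(\alpha)\bigr)\frac{\bar s}{1+\bar s}. \tag{26}
$$

This is positive whenever $s(\alpha)=0<\bar s$.

*A set of bad channels.* Write $h(f)=h(\alpha_0)\psi(f-\alpha_0)+h^\circ(f)$, where $\psi$ is the covariance function in (4). The process $h^\circ$ is independent of $h(\alpha_0)$ and vanishes at $\alpha_0$. Since $L\ge2$, its variance $1-|\psi(f-\alpha_0)|^2$ is positive for small $f-\alpha_0>0$. Thus $h^\circ$ is almost surely not identically zero on $[\alpha_0,\beta_0]$.

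Given $h^\circ$, it follows that (26) is positive at $(\alpha_0,\beta_0)$ whenever $|h(\alpha_0)|$ is small enough. Hence (26) is positive there with positive probability. Fix such a channel. By continuity there is $\epsilon>0$ such that $\partial G/\partial\alpha\ge\epsilon$ on the closed square $\mathcal U\subset\{0<\alpha<\beta<1\}$ with center $(\alpha_0,\beta_0)$ and half-width $\epsilon$.

The limit of $J/N$ on $\mathcal U$ is the function $G_0$ obtained by replacing $s$ with $s\mathbf 1_{[\alpha_0,\beta_0]}$ in the definition of $G$. It is continuous, and (26) holds for it when $\alpha\ne\alpha_0$. The replacement leaves $\bar s$ unchanged at $(\alpha_0,\beta_0)$, and it can only decrease $s(\alpha)$. After shrinking $\epsilon$, we therefore have $\partial G_0/\partial\alpha\ge\epsilon$ on $\mathcal U$ for $\alpha\neq\alpha_0$.

Given $h$, the $X_n$ are independent exponentials with bounded means. By Bernstein's inequality and Borel–Cantelli, their centered partial sums are uniformly $o(N)$ almost surely. Hence

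$$
N^{-1}J([\lfloor\alpha N\rfloor,\lfloor\beta N\rfloor))\to G_0(\alpha,\beta)
$$

uniformly on $\mathcal U$, almost surely. Suppose now that $\mathrm{IoU}\to1$ along a subsequence. The normalized estimated endpoints then converge to $(\alpha_0,\beta_0)$ along it.

*Exhaustive search.* This contradicts the maximality of $J$, because $G_0(\alpha_0+\epsilon,\beta_0)>G_0(\alpha_0,\beta_0)$.

*Binary search.* After iteration $t$, the normalized endpoints are multiples of $2^{-t}$ and lie within $2^{-t}$ of their final values. Choose $t_0$ with $2^{-t_0}\le\epsilon/4$. For each fixed $t>t_0$ and all large $N$ in the subsequence, the three candidates for the left update in iteration $t$ lie in $\mathcal U$. The rightmost one is therefore selected. Thus the normalized left endpoint after iteration $t$ is

$$
\widehat\alpha^{(t)}=\widehat\alpha^{(t_0)}+2^{-t_0}-2^{-t}.
$$

Letting $N\to\infty$ and then $t\to\infty$ shows that $\alpha_0$ is a multiple of $2^{-t_0}$, contrary to the assumption.

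In both cases, $\liminf_N(1-\mathrm{IoU})>0$ with positive probability. Fatou's lemma completes the proof. ∎
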